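# Minimax Rates for Mean Reversion from Binned Cross-Sections of an Ornstein–Uhlenbeck Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $M$ Gaussian autoregressions with a common forcing is observed at mesh $\Delta$ through histograms of spacing $h$ on a fixed window. The same individuals are counted at every date, but they are not linked. This is the generating model of Mareček, Biffis, Langbridge and Shorten. We take the spread of the population to be in equilibrium and the diffusion coefficient to be unknown. The marginal laws then need not determine the slope of the drift, and we ask how well the histograms do. Our main result is that $L$ counts of stationary Ornstein–Uhlenbeck particles, taken at arbitrary times below levels in a bounded range, carry Fisher information at most $CL$ about the logarithm of their speed, however many particles there are. The bound is for the exact law of the counts. For a fixed horizon, bounded parameters and forcing, and at least three cells, we deduce that the minimax error for the slope has order
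$$M^{-1/2}+(h\Delta)^{1/2}+\Delta^{3/4}.$$
The lower bound holds already for a hidden linear state of dimension one with known input. A closed-form estimator attains it without a model for the forcing. For large populations and any horizon, we also find the separation at which the pole of the observed state can be told from a pole of the hidden one.

&nbsp;

A drift estimated from repeated cross-sections is subject to three limitations of the design: the population is finite, the dates are discrete, and the positions are binned. Mareček, Biffis, Langbridge and Shorten (2026), henceforth MBLS, bound the effect of each for an estimator built on the cross-sectional means. Under their hypotheses the three contributions are $\Delta^{-1}M^{-1/2}$, $\Delta$ and $\Delta^{-1}h^r$, with $r$ a smoothness index, and they balance at $M^{-1/4}$ (their Appendix R). They make no claim of optimality. What is the best that any estimator can do?

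The question is tied to an ambiguity found in their Remark 2.2. When the drift contains a hidden linear state, the pole of the observed process can be exchanged with a hidden pole without changing any mean. They point to within-marginal information as a way to break the tie. If the spread is in equilibrium and the diffusion coefficient is unknown, however, the exchange can preserve every marginal law. Only the sampling noise in the histograms is left to separate the two models. That noise is correlated in time, because the same individuals are counted again, and its correlation depends on the drift.

We determine how much the noise reveals. Theorem 3.1 shows that the information is at most a constant per recorded count, uniformly in $M$. For tracked individuals it would be proportional to $M$. The difficulty is that a binned diffusion is not Markov, and the likelihood of its counts is a sum over all ways of assembling them into paths. Revealing either the labels or the exact positions gives away too much. We instead reduce the problem to two individuals, exchange their futures where they meet, and bound the cost of the exchange by a parabolic estimate. Theorems 4.1 and 4.2 give the consequences for estimation and for the allocation of poles, with procedures that match the bounds in the regimes stated there.

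Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function. The constant $C$ may change from line to line. It never depends on the population size, the mesh, the number of cells or the horizon.

**Related work.** Inferring mobility from fluctuating counts goes back to Smoluchowski (see Chandrasekhar, 1943), and Goldenshluger and Jacobovic (2024) give modern risk bounds for such estimators. Lawless and McLeish (1984) and Bernstein and Sheldon (2016) study aggregate counts of finite Markov chains, where the counted state is itself Markov. Two unbinned snapshots form the broken sample of DeGroot and Goel (1980). For that problem, Bai and Hsing (2005) give conditions under which consistent discrimination is impossible, Jiao, Wu and Xu (2025) find the sharp detection threshold, and Harchaoui, Liu and Pal (2020) develop a Hoeffding decomposition, an idea we also use. Wei and Lu (2026) ask for minimax rates for unlabelled particle data. Li, Cheng and Wong (2026) obtain such rates for the transport displacement, which the marginals determine, and their lower bound survives revealing the labels. We know of no earlier information bound for counts of a diffusion that is uniform in the population and linear in the number of counts.

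## 1 Setting

For $i=1,\dots,M$ and $k=0,\dots,K-1$, let
$$X^{(i)}_{k+1}=X^{(i)}_k+\bigl(\beta X^{(i)}_k+f_k\bigr)\Delta+\sigma\sqrt\Delta\,\xi^{(i)}_k, \tag{1}$$
where the $\xi^{(i)}_k$ are independent standard normal variables. In equation (18) of MBLS the forcing is $f_k=\alpha+c^\top Z_k$, where $Z$ is a hidden linear system driven by an observed input $u$. We condition on the input, so that $f$ is deterministic. Put
$$T=K\Delta,\qquad s=1+\beta\Delta,\qquad v=\frac{\sigma^2\Delta}{1-s^2}.$$

The grid has $N$ equally spaced atoms on $[-R,R]$, with spacing $h=2R/(N-1)$. Each position is assigned to the nearest atom. The data are the $K+1$ resulting histograms.

**Assumption 1.1 (Bounded parameters and equilibrium spread).** Constants $0<b_1<b_2<1$, $0<\sigma_1<\sigma_2$ and $\Lambda,R>0$ are fixed. The design has $\Delta\le1$, $T\ge1$ and $N\ge3$. The parameters satisfy
$$\beta\in[-b_2,-b_1],\qquad \sigma\in[\sigma_1,\sigma_2],\qquad |m_0|\le\Lambda,\qquad \max_k|f_k|\le\Lambda .$$
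The $X^{(i)}_0$ are independent $\mathcal N(m_0,v)$ variables, independent of the noise.

Write $\mathfrak M$ for this class of parameters $(\beta,\sigma,m_0,f)$. Constants may depend on the six fixed numbers.

The marginal law at date $k$ is $\mathcal N(m_k,v)$, where $m_{k+1}=sm_k+f_k\Delta$. By induction $|m_k|\le\Lambda/b_1$, and $v$ is bounded above and away from zero. The standardised copies $Y^{(i)}_k=(X^{(i)}_k-m_k)/\sqrt v$ have the law of the stationary process
$$dY=-Y\,dt+\sqrt2\,dW \tag{2}$$
sampled at spacing $-\log s$. The histograms are equivalent to the counts
$$\#\bigl\{i:\ Y^{(i)}_k\le (e-m_k)/\sqrt v\bigr\}, \tag{3}$$
as $e$ runs over the $N-1$ cell boundaries. The levels in (3) lie in a fixed interval $[-R_0,R_0]$ and move by at most $C\Delta$ per step.

## 2 Two models with the same marginal laws

Fix any input with $|u_k|\le1$. For $\beta,\gamma\in[-b_2,-b_1]$ put $s'=1+\gamma\Delta$, and consider (1) with
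$$m_0=Z_0=0,\qquad Z_{k+1}=s'Z_k+u_k,\qquad f_k=\Lambda b_1\Delta Z_k. \tag{4}$$
This is the model of MBLS in latent dimension one, and $|f_k|\le\Lambda$. The means satisfy $m_0=m_1=0$ and
$$m_{k+2}=(s+s')m_{k+1}-ss'm_k+\Lambda b_1\Delta^2u_k .$$
As MBLS observe, this recursion is symmetric in the two poles. Exchange $\beta$ with $\gamma$, and adjust $\sigma$ so that $v$ is unchanged. The two models then have the same marginal law at every date, while their drifts differ by $|\beta-\gamma|\sqrt v$ in $L^2$ of that law. If a fresh sample were drawn at each date, no test could separate them.

**Remark 2.1 (Acquiescent systems).** For small $\Delta$ the pole $s'$ leaves the acquiescent region used by MBLS. The ambiguity also occurs at the centre of that region. Take latent dimension two with both poles at zero, $m_0=0$, and $f_k=\frac\Lambda2(u_{k-1}-su_{k-2})$, where $u_k=0$ for $k<0$. Then $m_k=\frac\Lambda2\Delta u_{k-2}$ for every $\beta$. Our lower bounds hold for this family too, with the same proofs.

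## 3 The information in a set of counts

Let $Y^{(1)},\dots,Y^{(M)}$ be independent stationary copies of (2). Fix times $t_j$ and levels $x_j$, for $j=1,\dots,L$. At speed $\theta>0$ one observes
$$n_j=\#\{i:\ Y^{(i)}(\theta t_j)\le x_j\},\qquad j=1,\dots,L .$$
Let $\mathcal I$ be the Fisher information of $(n_1,\dots,n_L)$ about $\log\theta$.

**Theorem 3.1 (Bounded information per count).** *Suppose that $|x_j|\le R_0$ for all $j$. There is a constant $C$, depending only on $R_0$, such that for every $M$, every $\theta$ and every choice of times,*
$$\mathcal I\le CL .$$
*If the times $\theta t_j$ take $K+1$ equally spaced values with spacing $\delta$, then also $\mathcal I\le CK(1+\delta^{-1/2})$.*

The proof is in Appendix A and has three parts. First, $\mathcal I$ is bounded, for all $M$ at once, by the squared norm of any two-copy kernel that projects onto the score and is orthogonal to the counts. Second, we construct such a kernel from a Wronskian of the two pasts and a Wronskian of the two futures. Its orthogonality comes from the tail-switching argument of Karlin and McGregor (1959). Third, we bound its squared norm by an integral of parabolic distances to the points $(\theta t_j,x_j)$. This integral is $\mathcal O(L)$ however the points are clustered.

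For the histograms of Section 1, the two bounds suggest the effective number of cells
$$N_\Delta=\min\{N,\Delta^{-1/2}\}.$$

## 4 Rates in the joint limit

### 4.1 The slope of the drift

The probit transform of the marginal distribution function at $e$ is $(e-m_k)/\sqrt v$. Its difference between two boundaries is constant in time, whatever the forcing. The increments of the empirical difference are therefore pure noise, and we estimate $\beta$ from their sum of squares. The scaling is the one familiar from level crossings of a discretised diffusion (Azaïs, 1989).

Put $J=\min\{\lfloor (N-1)/2\rfloor,\lceil\Delta^{-1/2}\rceil\}$. Select boundaries $e_1<\dots<e_{2J}$ by taking every $\lfloor (N-1)/(2J)\rfloor$-th one. Fix a bounded $G\in C^2(\mathbb R)$, with two bounded derivatives, that equals $\Phi^{-1}$ on $[\Phi(-R_0),\Phi(R_0)]$. With $\widehat F_k$ the empirical distribution function at date $k$, set $\hat y_{kj}=G(\widehat F_k(e_j))$ and
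$$S=M\sum_{k<K}\sum_{j\le J}\bigl(\hat y_{k+1,j+J}-\hat y_{k+1,j}-\hat y_{k,j+J}+\hat y_{kj}\bigr)^2,\qquad
Q=\sum_{k<K}\sum_{j\le2J}\frac1{\varphi(\hat y_{kj})}.$$
The estimator is
$$\hat\beta=\text{the point of }[-b_2,-b_1]\text{ nearest to }-\frac{\pi}{4\Delta}\Bigl(\frac SQ\Bigr)^2. \tag{5}$$

**Theorem 4.1 (Minimax rate).** *Under Assumption 1.1, put $\mathsf r=M^{-1/2}+(h\Delta)^{1/2}+\Delta^{3/4}$. Then*
$$\frac{\mathsf r}{C\sqrt T}\ \le\ \inf_{\tilde\beta}\sup_{\mathfrak M}\mathbb E|\tilde\beta-\beta|\ \le\ \sup_{\mathfrak M}\mathbb E|\hat\beta-\beta|\ \le\ C\,\mathsf r,$$
*where the infimum is over all estimators based on the histograms. The lower bound holds already over the family (4), for every known input with $|u_k|\le1$.*

On a fixed horizon the minimax error thus has order $\mathsf r$. Three cells suffice for the rate $M^{-1/2}$ once $\Delta\le1/M$, and a finer mesh does not amplify either the Monte-Carlo error or the grid error. In the other direction, no increase of $M$ or $N$ on a fixed window brings the error below order $\Delta^{3/4}$. The grid ceases to limit the rate at $h\asymp\sqrt\Delta$.

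### 4.2 The allocation of poles

Let $I(\beta)$ be the Fisher information of the histograms about $\beta$ when the marginal laws are held fixed.

**Theorem 4.2 (Separation of the two allocations).** *Under Assumption 1.1,*
$$C^{-1}\min\{KN_\Delta,\,MT\}\le I(\beta)\le CKN_\Delta .$$
*Consider two members of $\mathfrak M$ with the same marginal laws and slopes $\beta\ne\gamma$. The least sum $\mathsf e$ of the two error probabilities of a test between them satisfies*
$$1-C|\beta-\gamma|\sqrt{KN_\Delta}\ \le\ \mathsf e\ \le\ \frac{C}{(\beta-\gamma)^2}\Bigl(\frac1{KN_\Delta}+\frac1{MT}\Bigr).$$

When $M\ge N_\Delta/\Delta$, the allocation can therefore be decided with vanishing error exactly when $KN_\Delta(\beta-\gamma)^2\to\infty$. In particular, the orders in Theorem 3.1 are attained. At the mesh $\Delta=1$ used in the experiments of MBLS, the threshold is $|\beta-\gamma|\asymp K^{-1/2}$ for every $M$ and every $N\ge3$.

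**Remark 4.3 (Scope).** The results concern the slope in the Gaussian model (1) on a fixed window. The lower bounds involving $KN_\Delta$ use the fact that $\sigma$ is unknown, since $\sigma$ and $v$ together determine $\beta$. The two sides of Theorem 4.1 match for bounded $T$ only. There is no conflict with Theorem R.10 of MBLS. Its latent part bounds the distance to the set identified by the means, and both allocations belong to that set.

## 5 Conclusion

In an equilibrium Ornstein–Uhlenbeck population, histograms of the same individuals reveal the slope of the drift even when the marginal laws do not. The information that they add is limited by the number of counts recorded, whatever the size of the population. On a fixed horizon and window, this limit and the usual $M^{-1/2}$ determine the minimax rate. We leave open the extension to non-linear drifts, and whether the constant in Theorem 3.1 can be made independent of the range of the levels.

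## Appendix A. Proof of the information bound

Constants in this appendix depend only on $R_0$. By rescaling the times we may work at $\theta=1$. A dot denotes the derivative in $\log\theta$. Call the points $(t_j,x_j)$ *queries*, and discard repetitions. A *gap* is an open interval between consecutive query times. Let $\Omega$ be the set of $(t,z)$ with $t$ in a gap and $z\in\mathbb R$.

The *pattern* of one copy is $\omega=(\mathbf 1\{Y(t_j)\le x_j\})_{j\le L}$, so the count vector is $n=\sum_i\omega_i$. The probability $\nu(\omega)$ of a pattern is that of a non-degenerate Gaussian vector lying in a product of intervals. It is smooth in $\theta$, and the support of $\nu$ does not depend on $\theta$. Put $\eta=\dot\nu/\nu$.

### Step 1: two copies suffice

**Lemma A.1.** *Let $\omega,\tilde\omega$ be independent patterns. Suppose that a symmetric kernel $\psi(\omega,\tilde\omega)$ satisfies $\mathbb E[\psi\mid\omega]=\eta(\omega)$ and $\mathbb E[\psi\mid\omega+\tilde\omega]=0$. Then $\mathcal I\le\frac12\mathbb E\psi^2$ for every $M$.*

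*Proof.* Write $\psi=\eta(\omega)+\eta(\tilde\omega)+\chi$. Then $\chi$ has conditional mean zero given either argument, and $\mathbb E\psi^2=2\mathbb E\eta^2+\mathbb E\chi^2$. Use subscripts for evaluation at the copies.

The score of $n$ is $\mathbb E[\sum_i\eta_i\mid n]$. Since $n$ is a function of $\omega_i+\omega_j$ and the other copies, $\mathbb E[\psi_{ij}\mid n]=0$. The score is therefore also the conditional expectation of
$$\sum_i\eta_i-\frac1M\sum_{i<j}\psi_{ij}=\frac1M\Bigl(\sum_i\eta_i-\sum_{i<j}\chi_{ij}\Bigr).$$
The terms on the right are orthogonal. Hence $\mathcal I\le\frac1M\mathbb E\eta^2+\frac{M-1}{2M}\mathbb E\chi^2\le\frac12\mathbb E\psi^2$. ∎

### Step 2: exchanging the futures

If $t$ is not a query time, a pattern splits into a past $\omega^-$ and a future $\omega^+$. Put
$$A_t(z,\omega^-)=\mathbb P(\omega^-\mid Y(t)=z),\qquad B_t(z,\omega^+)=\mathbb P(\omega^+\mid Y(t)=z).$$
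Each is smooth in $z$, and is either strictly positive or identically zero. Sums below omit the patterns for which it is zero. Primes denote derivatives in $z$, and tildes denote evaluation at $\tilde\omega$.

Given $Y(t)=z$, the values at the query times are Gaussian with mean linear in $z$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $A_t$ and $B_t$ are log-concave in $z$.

Let $P_t$ be the semigroup of (2). It is self-adjoint in $L^2(\varphi)$, with generator $\mathcal L=\partial_z^2-z\partial_z$. For a gap $(t_-,t_+)$ we have $\nu(\omega)=\int\varphi\,a\,P_{t_+-t_-}b$, where $a$ and $b$ are bounded and do not depend on the length of that gap. Also $A_t=P_{t-t_-}a$ and $B_t=P_{t_+-t}b$. The derivative of $\nu(\omega)$ in the length of the gap is thus $\int\varphi A_t\mathcal LB_t=-\int\varphi A_t'B_t'$, for any $t$ in the gap. Since $\theta$ multiplies every length,
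$$\dot\nu(\omega)=-\iint_\Omega\varphi\,A'B'\,dz\,dt. \tag{6}$$

Define
$$F(\omega,\tilde\omega)=-\iint_\Omega\varphi\,(A'\tilde A-A\tilde A')(B'\tilde B-B\tilde B')\,dz\,dt,\qquad
\psi=\frac{F(\omega,\tilde\omega)}{\nu(\omega)\nu(\tilde\omega)}. \tag{7}$$
The integral converges absolutely, because $|A'|\le C(t-t_-)^{-1/2}$ and $|B'|\le C(t_+-t)^{-1/2}$. The integrand is symmetric in the two patterns and vanishes if either has probability zero.

At each $(t,z)$, summation over $\tilde\omega$ factorises into a past sum and a future sum. We have $\sum\tilde A=\sum\tilde B=1$ and $\sum\tilde A'=\sum\tilde B'=0$. By (6), $\sum_{\tilde\omega}F=\dot\nu(\omega)$.

Exchanging the two futures at time $t$ preserves $\omega+\tilde\omega$ and reverses the sign of the integrand. Hence $\sum F\,g(\omega+\tilde\omega)=0$ for every function $g$. So $\psi$ satisfies both hypotheses of Lemma A.1, and it remains to bound its norm.

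### Step 3: the past varies slowly away from the queries

Use the parabolic metric
$$\operatorname{dist}\bigl((t,z),(t',z')\bigr)=\max\{|t-t'|^{1/2},|z-z'|\}.$$
For $(t,z)\in\Omega$, let $\ell^-$ be its distance to the earlier queries and $\ell^+$ its distance to the later ones. Put $\underline\ell=\min(\ell^-,\ell^+)$ and $\overline\ell=\max(\ell^-,\ell^+)$. Let $w$ be the time since the last query, and define
$$r=\frac15\max\Bigl\{\frac{\ell^-}{1+R_0},\,e^w-1\Bigr\},\qquad A_*(\omega^-)=\min_{|z'-z|\le r}A_t(z',\omega^-).$$
The next estimate rests on a local form of the power Harnack inequality of Wang (1997), which we prove directly.

**Lemma A.2.** *At every $(t,z)\in\Omega$,*
$$\sum_{\omega^-,\tilde\omega^-}\frac{(A'\tilde A-A\tilde A')^2}{A_*\tilde A_*}\le\frac C{r^2}.$$

*Proof.* We first show that
$$\sum_{\omega^-}\frac{A_t(z,\omega^-)^3}{A_t(z\pm r,\omega^-)^2}\le C. \tag{8}$$
Given $Y(t)=z'$, the reversed path is $Y(t-u)=e^{-u}\bigl(z'+W(e^{2u}-1)\bigr)$ for a Brownian motion $W$. An earlier query asks whether $z'+W(\tau_j)\le y_j$, where $\tau_j=e^{2(t-t_j)}-1$ and $y_j=x_je^{t-t_j}$. We have
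$$\sqrt{\tau_j}\ge\max\{\sqrt{t-t_j},\,e^{t-t_j}-1\},\qquad |x_j-z|\le|y_j-z|+R_0\sqrt{\tau_j}.$$
Therefore $\max\{\sqrt{\tau_j},|y_j-z|\}\ge5r$, and the box $[0,25r^2)\times(z-5r,z+5r)$ contains no point $(\tau_j,y_j)$.

Until it leaves this box, the path $z'+W$ gives the same answers as the constant path $z$. By the strong Markov property, the law of the past pattern is the image of the exit law under a Markov kernel that does not depend on $z'$. The function $(a,b)\mapsto a^3/b^2$ is convex and homogeneous of degree one. It therefore suffices to prove (8) for the exit laws.

Rescale the box to $[0,1)\times(-1,1)$, so that the starting points are $x=0$ and $x=\pm1/5$. On the terminal side, the exit density is
$$\sum_{m\ge1}e^{-m^2\pi^2/8}\sin\frac{m\pi(x+1)}2\,\sin\frac{m\pi(y+1)}2 .$$
On a lateral side at distance $a\in[4/5,6/5]$ from $x$, it is
$$(2\pi\tau^3)^{-1/2}\sum_{m\in\mathbb Z}(a+4m)e^{-(a+4m)^2/(2\tau)},\qquad 0<\tau<1 .$$
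These series are within a factor two of their terms $m=1$ and $m=0$ respectively. For the first, use $|\sin m\vartheta|\le m|\sin\vartheta|$. The terminal side thus contributes a constant to (8). Each lateral side contributes at most $C\int_0^1\tau^{-3/2}e^{-(3-2a^2)/(2\tau)}d\tau$, which is bounded because $2a^2\le2.88$. This proves (8).

By log-concavity, $A_*$ is attained at $z-r$ or $z+r$, and $|A'|\le r^{-1}A\log(A/A_*)$. Since $(\log y)^2\le y$ for $y\ge1$, (8) gives $\sum A'^2/A_*\le Cr^{-2}$. It also gives $\sum A^2/A_*\le C$. The sum in the lemma is at most four times the product of these two sums. ∎

### Step 4: the norm of the kernel

**Lemma A.3.** *If there are $n_0$ gaps, then*
$$\mathbb E\psi^2\le Cn_0+C\iint_\Omega\frac{dz\,dt}{\overline\ell^{\,2}\,\underline\ell}.$$

*Proof.* Let $F_1$ and $\psi_1$ be the parts of (7) that come from $\Omega_1=\Omega\cap\{\ell^-\ge\ell^+\}$. Time reversal exchanges $A$ with $B$ and $\ell^-$ with $\ell^+$, so the argument below also bounds the remaining part. By duality, it suffices to bound $\sum F_1g$ over functions $g(\omega,\tilde\omega)$ with $\mathbb Eg^2\le1$.

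*An energy bound.* For a pair of pasts $\pi=(\omega^-,\tilde\omega^-)$ at time $t$, put
$$V_t(x,\tilde x;\pi)=\sum_{\omega^+,\tilde\omega^+}g(\omega,\tilde\omega)B_t(x,\omega^+)B_t(\tilde x,\tilde\omega^+),\qquad H_t=(\partial_x-\partial_{\tilde x})V_t .$$
Then
$$\sum F_1g=-\iint_{\Omega_1}\sum_\pi(A'\tilde A-A\tilde A')\,\varphi(z)H_t(z,z;\pi)\,dz\,dt. \tag{9}$$
Evaluated along two independent paths, $V_t$ is the martingale of conditional expectations of $g$. Itô's isometry on each gap gives $2\int\mathbb E|\nabla V_t|^2dt\le1$. Since $H^2\le2|\nabla V|^2$, the function
$$\mathcal E(t,x,\tilde x)=\sum_\pi A_t(x,\omega^-)A_t(\tilde x,\tilde\omega^-)\,\varphi(x)\varphi(\tilde x)H_t(x,\tilde x;\pi)^2$$
has integral at most one over $\mathbb R^3$. To use this in (9) we must pass to the diagonal $x=\tilde x$.

*A mean-value inequality.* Put $c_0=1/(25(1+R_0))$ and $\rho=c_0\min(\underline\ell,1)$. Fix $(t,z)\in\Omega_1$, where $\underline\ell=\ell^+$, and let
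$$\mathcal Q(t,z)=[t,t+\rho^2]\times[z-\rho,z+\rho]^2 .$$
A query with time in $(t,t+\rho^2]$ has its level at distance at least $\ell^+$ from $z$. For $t'\in[t,t+\rho^2]$, extend a past $\omega^-$ to a past $\omega^-_{t'}$ by giving the answers of the constant path $z$. This extension is injective. Extend pairs $\pi$ to $\pi_{t'}$ in the same way.

The function $V_{t'}(x,\tilde x;\pi_{t'})$ solves $(\partial_{t'}+\mathcal L_x+\mathcal L_{\tilde x})V=0$ between query times. Near $\mathcal Q$ it is continuous across those times, because the answers there do not depend on the position. It is therefore a weak solution near $\mathcal Q$, and hence a smooth one.

Differentiation gives $(\partial_{t'}+\mathcal L_x+\mathcal L_{\tilde x})H=H$. Consequently $U=\sqrt{\varphi(x)\varphi(\tilde x)}\,H$ satisfies
$$(\partial_{t'}+\partial_x^2+\partial_{\tilde x}^2)U=\tfrac14(x^2+\tilde x^2)\,U .$$
Thus $|U|$ is a subsolution of the backward heat equation. The local $L^2$ to $L^\infty$ estimate for non-negative subsolutions (Moser, 1964) gives, with an absolute constant,
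$$\varphi(z)^2H_t(z,z;\pi)^2=U(t,z,z)^2\le C\rho^{-4}\int_{\mathcal Q(t,z)}U^2. \tag{10}$$

*Comparison of the weights.* We claim that
$$A_{t'}(x,\omega^-_{t'})\ge\tfrac12A_*(\omega^-)\qquad\text{for almost every }t'\in[t,t+\rho^2]\text{ and all }|x-z|\le\rho. \tag{11}$$
Run the reversed path $e^{-u}(x+W(e^{2u}-1))$ from $(t',x)$ back to time $t$. Since $e^{2\rho^2}-1\le4\rho^2$, Kolmogorov's inequality gives $\sup|W|\le3\rho$ over this period with probability at least $5/9$. On that event, using $|z|\le R_0+\ell^+$, the distance of the path from $z$ is at most
$$4\rho+(|z|+1)\rho^2\le\bigl(4c_0+(R_0+2)c_0^2\bigr)\ell^+<5c_0\ell^+\le\min(r,\ell^+).$$
The path then gives the same answers as $z$, and ends within $r$ of $z$. The Markov property gives (11).

Multiply (10) by $A_*\tilde A_*$ and sum over $\pi$. By (11) and the injectivity of the extension,
$$\sum_\pi A_*\tilde A_*\,\varphi(z)^2H_t(z,z;\pi)^2\le C\rho^{-4}\int_{\mathcal Q(t,z)}\mathcal E .$$

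*Summation.* Apply the Cauchy–Schwarz inequality to (9), first in $\pi$ with Lemma A.2, and then in $(t,z)$. This gives
$$\Bigl(\sum F_1g\Bigr)^2\le C\iint_{\Omega_1}\frac{dz\,dt}{r^2\rho}\ \cdot\ \iint_{\Omega_1}\rho^{-3}\Bigl(\int_{\mathcal Q(t,z)}\mathcal E\Bigr)dz\,dt. \tag{12}$$
As $\underline\ell$ is the distance to the set of all queries, $\rho$ is defined on the whole plane and is $c_0$-Lipschitz. If $(t',x,\tilde x)\in\mathcal Q(t,z)$, then $\rho(t,z)$ is within a factor two of $\rho(t',x)$. For fixed $(t',x,\tilde x)$, such points $(t,z)$ therefore fill an area of at most $C\rho(t',x)^3$. By Fubini's theorem, the second factor in (12) is at most $C\int\mathcal E\le C$.

Consider the first factor. Where $\underline\ell\le1$, its integrand is at most $C\overline\ell^{\,-2}\underline\ell^{-1}$. Where $\underline\ell>1$, we have $\rho=c_0$ and $\ell^-\ge\max(1,|z|-R_0)$, so $r\ge(|z|+e^w)/C$. This region contributes at most
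$$C\int_0^\infty\!\!\int_{\mathbb R}(|z|+e^w)^{-2}\,dz\,dw\le C$$
for each gap. ∎

### Step 5: the geometry of the queries

**Lemma A.4.** *For any $L$ queries, $\iint_\Omega\overline\ell^{\,-2}\underline\ell^{-1}\,dz\,dt\le CL$.*

*Proof.* We use the farthest-first ordering, a standard source of nets (see Har-Peled and Mendel, 2006). Relabel the queries $q_j=(t_j,x_j)$ so that each is a remaining query farthest from its predecessors. Let $a_j$ be that distance, with $a_1=\infty$. The $a_j$ are non-increasing, and $q_1,\dots,q_k$ are $a_k$-separated. For each $\lambda>0$, every query is within $\lambda$ of the set $\mathcal N_\lambda=\{q_j:a_j>\lambda\}$.

Fix $p=(t,z)\in\Omega$. Let $p^-$ and $p^+$ be queries attaining $\ell^-$ and $\ell^+$, and put $\lambda=\operatorname{dist}(p^-,p^+)\le2\overline\ell$. Choose points of $\mathcal N_{\lambda/3}$ within $\lambda/3$ of $p^-$ and of $p^+$. They are distinct and at most $5\lambda/3$ apart. Let $q_j$ be the later of the two in the ordering. Then
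$$\lambda/3<a_j\le5\lambda/3\le4\overline\ell,\qquad \operatorname{dist}(q_j,p^\pm)\le4a_j .$$
Since $t$ lies between the times of $p^-$ and $p^+$, we also have $|t-t_j|\le16a_j^2$.

Suppose first that $\underline\ell\ge a_j$. Then $a_j+|z-x_j|\le6\underline\ell$, so the integrand at $p$ is at most
$$C\,(a_j+|z-x_j|)^{-3}\,\mathbf 1\{|t-t_j|\le16a_j^2\}.$$
For each $j\ge2$, this function has integral at most $C$.

Suppose next that $\underline\ell<a_j$. Choose $q_i\in\mathcal N_{\underline\ell}$ within $\underline\ell$ of whichever of $p^\pm$ is nearer to $p$. Then $\operatorname{dist}(p,q_i)\le2\underline\ell$. With $k=\max(i,j)$ we have $\underline\ell<a_k\le4\overline\ell$, so the integrand at $p$ is at most
$$C\,a_k^{-2}\operatorname{dist}(p,q_i)^{-1}\,\mathbf 1\{\operatorname{dist}(p,q_i)\le2a_k\}.$$
A ball of radius $a$ has area $4a^3$, so this function also has integral at most $C$. Finally, either $i=k$, or $i<k=j$ and $\operatorname{dist}(q_i,q_k)\le5a_k$. Because $q_1,\dots,q_k$ are $a_k$-separated, only boundedly many $i$ occur for each $k$. Summing over $j$ in the first case and over $(i,k)$ in the second proves the lemma. ∎

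**Proof of Theorem 3.1.** Lemmas A.1, A.3 and A.4 give the first bound.

For the second, consider a gap of length $\delta$. On it $\overline\ell\ge\max\{\sqrt{\delta/2},|z|-R_0\}$, and $\underline\ell$ is at least the square root of the time to the nearer end. The gap therefore contributes at most $C(\delta^{-1}+\delta^{-1/2})\sqrt\delta$ to the integral in Lemma A.3. There are $K$ gaps. ∎

## Appendix B. Proofs: the limits on estimation and testing

**The information bound and the lower bound on $\mathsf e$ in Theorem 4.2.** Hold $(m_k)$ and $v$ fixed. The data (3) consist of $(K+1)(N-1)\le2KN$ counts at fixed levels. Their time spacing is $\delta=-\log s\ge b_1\Delta$, and $|d\log\delta/d\beta|=\Delta/(s\delta)\le C$. Theorem 3.1 gives $I(\beta)\le CKN_\Delta$ throughout $[-b_2,-b_1]$.

The Cauchy–Schwarz inequality gives $\sum_n|\partial_\beta\mathbb P_\beta(n)|\le\sqrt{I(\beta)}$. Integrating in $\beta$,
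$$\operatorname{TV}(\mathbb P_\beta,\mathbb P_\gamma)\le C|\beta-\gamma|\sqrt{KN_\Delta}. \tag{13}$$
Finally, $\mathsf e=1-\operatorname{TV}$. ∎

**The lower bound in Theorem 4.1.** We use Le Cam's two-point inequality: for two models with slopes $\beta$ and $\gamma$, every estimator has risk at least $\frac12|\beta-\gamma|(1-\operatorname{TV})$ under one of them. Take $\beta$ and $\sigma$ at the midpoints of their ranges, and compare (4) with the model in which $\beta$ and $\gamma$ are exchanged. Let $c_1>0$ be a small constant.

First take $\gamma=\beta+c_1(KN_\Delta)^{-1/2}$, and give the second model the same $v$. Its squared diffusion coefficient is $\sigma^2\gamma(2+\gamma\Delta)/(\beta(2+\beta\Delta))$. For small $c_1$ both models lie in $\mathfrak M$, and (13) gives $\operatorname{TV}\le1/2$. The minimax risk is therefore at least
$$C^{-1}(KN_\Delta)^{-1/2}\ge C^{-1}T^{-1/2}\bigl((h\Delta)^{1/2}+\Delta^{3/4}\bigr).$$

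Next take $\gamma=\beta+c_1(MT)^{-1/2}$, and give the second model the same $\sigma$. The means still agree, and the variances $v,v'$ differ by $\mathcal O(|\beta-\gamma|)$. The Kullback–Leibler divergence between the laws of the fully observed paths is
$$M\Bigl[\operatorname{KL}\bigl(\mathcal N(0,v)\,\|\,\mathcal N(0,v')\bigr)+\frac{K(s-s')^2v}{2\sigma^2\Delta}\Bigr]\le CMT(\beta-\gamma)^2 .$$
For small $c_1$, Pinsker's inequality gives $\operatorname{TV}\le1/2$, and the same holds for the histograms. The minimax risk is thus also at least $C^{-1}(MT)^{-1/2}$. ∎

## Appendix C. Proofs: the estimator and the test

The selected boundaries satisfy $N_\Delta/4\le J\le2\Delta^{-1/2}$ and $e_{j+1}-e_j\ge R/(2J)$. Put $y_{kj}=(e_j-m_k)/\sqrt v$. Then
$$y_{k,j+1}-y_{kj}\ge\sqrt\Delta/C,\qquad y_{k,j+J}-y_{kj}\ge1/C .$$
The increment $\delta_k=y_{k+1,j}-y_{kj}$ does not depend on $j$, and $|\delta_k|\le C\Delta$. For one copy, define the signed crossings and their centred versions by
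$$D^0_{kj}=\mathbf 1\{Y_{k+1}\le y_{k+1,j}\}-\mathbf 1\{Y_k\le y_{kj}\},\qquad D_{kj}=D^0_{kj}-\mathbb ED^0_{kj}.$$
Note that $|\mathbb ED^0_{kj}|\le C\Delta$. Let $D$ be the vector of all $D_{kj}$ with $k<K$ and $j\le2J$.

**Lemma C.1 (Crossings).** *With $\kappa=2\sqrt{|\beta|\Delta/\pi}$,*
$$\mathbb ED_{kj}^2=\kappa\,\varphi(y_{kj})+\mathcal O(\Delta^{3/2}),\qquad \mathbb ED_{kj}D_{k,j+J}=\mathcal O(\Delta^2),\qquad \|\operatorname{Cov}D\|_{\rm op}\le C\sqrt\Delta .$$

*Proof.* The variables $\bar Y=(Y_k+Y_{k+1})/2$ and $\zeta=Y_{k+1}-Y_k$ are independent centred normals, with variances $(1+s)/2$ and $2|\beta|\Delta$. The event $D^0_{kj}\ne0$ says that $\bar Y$ lies in an interval with midpoint $y_{kj}+\delta_k/2$ and length $|\zeta-\delta_k|$. By the midpoint rule, its probability is
$$\bigl(\varphi(y_{kj})+\mathcal O(\Delta)\bigr)\,\mathbb E|\zeta-\delta_k|+\mathcal O(\Delta^{3/2}).$$
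The function $\delta\mapsto\mathbb E|\zeta-\delta|$ is even, equals $\kappa$ at zero, and has second derivative $\mathcal O(\Delta^{-1/2})$. This proves the first claim.

Crossing both $j$ and $j+J$ requires $|\zeta-\delta_k|\ge1/C$, which has probability $\mathcal O(\Delta^2)$. This proves the second.

For the third, take coefficients $a_{kj}$, and put
$$p_k=\sum_ja_{kj}\mathbf 1_{(-\infty,y_{kj}]},\qquad q_k=\sum_ja_{kj}\mathbf 1_{(-\infty,y_{k+1,j}]}-p_k .$$
Then $\sum a_{kj}D^0_{kj}=\sum_k\bigl(p_k(Y_{k+1})-p_k(Y_k)\bigr)+\sum_kq_k(Y_{k+1})$. Expand $p_k$ and $q_k$ in the orthonormal Hermite polynomials $\mathsf H_m$, with coefficients $p_{km}$ and $q_{km}$.

The sequences $(\mathsf H_m(Y_k))_k$, for $m\ge1$, are mutually uncorrelated. With $\lambda=s^m$, the $m$th has spectral density $(1-\lambda^2)/|1-\lambda e^{i\vartheta}|^2\le2/(1-\lambda)$. Its first difference has spectral density at most $4(1-\lambda)$.

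The first sum therefore has variance at most
$$4\sum_{k,m}(1-s^m)p_{km}^2=2\sum_k\mathbb E\bigl(p_k(Y_{k+1})-p_k(Y_k)\bigr)^2 .$$
The probability that both $y_{kj}$ and $y_{kj'}$ lie between $Y_k$ and $Y_{k+1}$ is at most
$$C\,\mathbb E\bigl[|\zeta|;\ |\zeta|\ge|y_{kj}-y_{kj'}|\bigr]\le C\sqrt\Delta\,e^{-(j-j')^2/C}.$$
So this variance is at most $C\sqrt\Delta\sum a_{kj}^2$.

The second sum has variance at most
$$\sum_k\sum_{m\ge1}\frac{2q_{km}^2}{1-s^m}\le C\sum_k\sum_{m\ge1}\Bigl(1+\frac1{m\Delta}\Bigr)q_{km}^2 .$$
The function $q_k$ is a combination of indicators of $2J$ intervals of length $\mathcal O(\Delta)$ in $[-R_0,R_0]$. Hence
$$\int q_k^2\varphi\le C\Delta J\sum_ja_{kj}^2,\qquad \Bigl(\int|q_k|\varphi\Bigr)^2\le C\Delta^2J\sum_ja_{kj}^2 .$$
Moreover, $\sum_{m\ge1}q_{km}^2/m$ is the supremum of $(\int q_kg\varphi)^2$ over $g$ with $\int g\varphi=0$ and $\int g'^2\varphi\le1$. By the Poincaré and Sobolev inequalities, such $g$ are bounded by $C$ on $[-R_0,R_0]$. The second variance is thus at most $C\Delta J\sum a_{kj}^2\le C\sqrt\Delta\sum a_{kj}^2$. ∎

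**Lemma C.2 (Quadratic statistics).** *Let $\Gamma$ be a deterministic matrix, block diagonal in $k$, with $\|\Gamma\|_{\rm op}\le C$. Put $S_\Gamma=M^{-1}\bigl|\sum_i\Gamma D^{(i)}\bigr|^2$. Then*
$$\operatorname{Var}S_\Gamma\le C\,(KJ\sqrt\Delta)^2\Bigl(\frac1{MT}+\frac1{KJ}\Bigr).$$

*Proof.* Separating equal from unequal copies gives
$$\operatorname{Var}S_\Gamma\le M^{-1}\operatorname{Var}|\Gamma D|^2+2\|\operatorname{Cov}(\Gamma D)\|_{\rm HS}^2 .$$
The squared Hilbert–Schmidt norm is at most the operator norm times the trace. By Lemma C.1 it is at most $CKJ\Delta$.

For the first term, fix $j$. Since $Y_{l+1}=sY_l+\sqrt{1-s^2}\,\xi$ with $\xi$ standard normal,
$$\int_{\mathbb R}\mathbb P(D^0_{lj}\ne0\mid Y_l=x)\,dx=\mathbb E\bigl|y_{lj}-s^{-1}\bigl(y_{l+1,j}-\sqrt{1-s^2}\,\xi\bigr)\bigr|\le C\sqrt\Delta .$$
The $m$-step transition density of $Y$ is at most $C(1+(m\Delta)^{-1/2})$. For $l\ge k+2$ it follows that
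$$\mathbb E|D^0_{kj}D^0_{lj}|\le C\sqrt\Delta\,\bigl(\sqrt\Delta+(l-k-1)^{-1/2}\bigr).$$
For $|l-k|\le1$ the same expectation is at most $C\sqrt\Delta$.

Divide the steps into at most $2T$ blocks of length $\lceil1/\Delta\rceil$, the last possibly shorter. Summing the bounds above over one block gives $\mathbb E(\sum_kD_{kj}^2)^2\le C/\Delta$. By Minkowski's inequality, the contribution of a block to $|\Gamma D|^2$ has second moment at most $CJ^2/\Delta$.

By the Markov property and the Hermite expansion, contributions separated by $m$ whole blocks have correlation at most $s^{m\lceil1/\Delta\rceil}\le e^{-b_1m}$. Hence $\operatorname{Var}|\Gamma D|^2\le CTJ^2/\Delta=CKJ^2$. The two bounds give $\operatorname{Var}S_\Gamma\le C(KJ^2/M+KJ\Delta)$, which is the claim. ∎

**The remaining bounds in Theorem 4.2.** Take $\Gamma$ to be the identity. When the marginal laws are known, $S_\Gamma$ is a function of the histograms. Let $\varphi_s$ be the standard bivariate normal density with correlation $s$. Plackett's identity $\partial_s\varphi_s=\partial_x\partial_y\varphi_s$ gives
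$$\partial_s\mathbb ED_{kj}^2=-2\varphi_s(y_{kj},y_{k+1,j})\le-\Delta^{-1/2}/C,$$
because the two levels are bounded and differ by $\mathcal O(\Delta)$. Hence $\partial_\beta\mathbb ES_\Gamma\le-KJ\sqrt\Delta/C$ on $[-b_2,-b_1]$.

The Cramér–Rao inequality and Lemma C.2 now give the lower bound on $I(\beta)$. For the test, compare $S_\Gamma$ with the midpoint of its two expectations. Chebyshev's inequality and Lemma C.2 give the upper bound on $\mathsf e$. ∎

**The upper bound in Theorem 4.1.** Put $\epsilon_{kj}=\widehat F_k(e_j)-\Phi(y_{kj})$, so that $\epsilon_{k+1,j}-\epsilon_{kj}=M^{-1}\sum_iD^{(i)}_{kj}$. We have $\hat y_{kj}-y_{kj}=\Psi(\epsilon_{kj},\Phi(y_{kj}))$, where $\Psi(\epsilon,p)=G(p+\epsilon)-G(p)$. Both $|\partial_p\Psi|$ and $|\partial_\epsilon\Psi-G'(p)|$ are at most $C|\epsilon|$. Therefore
$$\hat y_{k+1,j}-\hat y_{kj}=\delta_k+\frac{\epsilon_{k+1,j}-\epsilon_{kj}}{\varphi(y_{kj})}+\varrho_{kj},\qquad
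|\varrho_{kj}|\le C\bigl(|\epsilon_{kj}|+|\epsilon_{k+1,j}|\bigr)\bigl(|\epsilon_{k+1,j}-\epsilon_{kj}|+\Delta\bigr).$$
For $M$ independent copies of a centred pair $(a,b)$ with $|a|\le1$, expansion gives $\mathbb E(\sum a_i)^2(\sum b_i)^2\le4M^2\mathbb Eb^2$. With Lemma C.1, this yields
$$M\,\mathbb E\varrho_{kj}^2\le C\sqrt\Delta\,\bigl(M^{-1}+\Delta^{3/2}\bigr). \tag{14}$$

The term $\delta_k$ cancels in $S$. Define $\Gamma$ by
$$(\Gamma D)_{kj}=\frac{D_{k,j+J}}{\varphi(y_{k,j+J})}-\frac{D_{kj}}{\varphi(y_{kj})},\qquad j\le J,$$
and put $Q_0=\sum_{k<K}\sum_{j\le2J}1/\varphi(y_{kj})$. Then $\kappa Q_0\asymp KJ\sqrt\Delta$, and Lemma C.1 gives $\mathbb ES_\Gamma=\kappa Q_0(1+\mathcal O(\Delta))$. By (14) and the Cauchy–Schwarz inequality,
$$\mathbb E|S-S_\Gamma|\le C\kappa Q_0\bigl(M^{-1/2}+\Delta^{3/4}\bigr).$$
Also $\mathbb E|Q/Q_0-1|\le CM^{-1/2}$, since $1/\varphi(G(\cdot))$ is Lipschitz. Combining these bounds with Lemma C.2 and $T\ge1$,
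$$\mathbb E\Bigl|\frac S{\kappa Q_0}-1\Bigr|+\mathbb E\Bigl|\frac Q{Q_0}-1\Bigr|\le C\bigl(M^{-1/2}+(KJ)^{-1/2}+\Delta^{3/4}\bigr)\le C\,\mathsf r .$$

Finally, $\beta=-\pi\kappa^2/(4\Delta)$. If both relative errors on the left are at most $1/2$, then (5) shows that $|\hat\beta-\beta|$ is at most $C$ times their sum. Otherwise the same bound holds because $|\hat\beta-\beta|\le1$. Taking expectations completes the proof. ∎
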